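# A Sharp log log Law for the Number of Phase I Problems on Gaussian Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear programming algorithm of Leichner, Dantzig and Davis reaches an optimal solution through a series of least-squares Phase I problems. In their experiments the series was usually very short. We ask how long it is on a large random problem, and whether its length stays bounded.

We take $m$ equations in $n$ nonnegative variables, with independent standard normal coefficients and a fixed right-hand side. The costs are i.i.d., positive and bounded, with integrable logarithm. Suppose that $n/m$ has a finite limit greater than 2, that the starting bound is fixed below the limiting optimal value, and that arithmetic is exact. We prove that the number of Phase I problems is
$$2+\left\lceil \log_2\frac{3\ln m}{2\gamma}+o(1)\right\rceil ,$$
where the error tends to zero in probability and the constant $\gamma>0$ comes from a scalar recursion. The count is therefore unbounded, and with high probability it is one of two consecutive integers.

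## 1 Introduction

Leichner, Dantzig and Davis [7] solve a linear program by repeatedly asking whether some objective value $z_k$ can be attained. Each question is a Phase I problem, solved by nonnegative least squares. When the answer is no, the residual supplies a larger value $z_{k+1}$ to try. On 30 *NETLIB* problems with 28 to 489 rows, the basic version of their algorithm changed $z_k$ only 3 to 13 times, and the starting value made little difference. The known bounds for methods of this kind do not explain such small numbers.

We determine the count for Gaussian problems with positive costs and $n/m\to\alpha>2$. The precise model is in Section 3.1. The count grows like $\log_2\ln m$, and Theorem 3.7 identifies it to within two consecutive values. To our knowledge, this is the first matching pair of upper and lower bounds for this iteration on random problems.

The update is a Newton step, so a doubly logarithmic count might be expected. The classical theory does not give one, because the function involved is only piecewise smooth and its pieces shrink as the problem grows. Passing to the large-dimensional limit is not enough either, since that describes only a fixed number of iterations. The main work is to prove two facts about the finite problem. First, the objective gap continues to be squared at each iteration, up to logarithmic factors, from gaps as small as $m^{-0.9}$. Second, an update lands exactly on the optimal value if and only if the gap is below a threshold of size $m^{-3/2+o(1)}$.

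Section 2 describes the algorithm, reviews earlier work, and expresses the iterates in terms of a path in the dual feasible region.

Section 3 treats the first, middle and last iterations in turn, and combines them to obtain the count. It closes with a discussion of starting values and infeasible problems.

Section 4 evaluates the formula in an example, and Section 5 gives conclusions and open questions.

## 2 The Phase II Algorithm

### 2.1 The Problem

We consider
$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge0, \tag{2-1}$$
where $A\in\Re^{m\times n}$, $\|b\|=1$ and $c>0$. Norms are Euclidean. The dual problem is to maximize $b^T\pi$ over
$$D=\{\pi: A^T\pi\le c\},$$
which has the origin in its interior. When (2-1) is feasible, its optimal value is denoted by $z^*$.

### 2.2 The Algorithm

The algorithm starts from $z_0<z^*$ and repeats two steps.

**Step 1:** Find the nonnegative combination of the columns of
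$$\begin{pmatrix}c^T&1\\A&0\end{pmatrix}$$
that is closest to $(z_k,b)$. Let $u=(u_0,\tilde u)$ be the residual. If $u=0$, stop with an optimal solution.

**Step 2:** If $u_0=0$, stop, because (2-1) is infeasible. Otherwise set
$$z_{k+1}=-\tilde u^Tb/u_0 . \tag{2-2}$$

Let $N$ be the number of Phase I problems solved, that is, the number of executions of Step 1. The residual is unique and is unchanged by rescaling the columns of the augmented matrix. Hence $N$ does not depend on how Step 1 is implemented. The code tested in [7] resorts to bisection only after rounding errors make $z_k$ decrease, so in exact arithmetic it performs the iteration above.

The same idea was later developed as the LP-Newton method. Finite termination was proved for zonotopes by Fujishige, Hayashi, Yamashita and Zimmermann [4], and for standard form by Kitahara, Mizuno and Shi [6]. For a variant with rational data, Li, Matsuno and Shi [8] give a bound that is quadratic in the dimension and linear in the input length. Aravkin et al. [1] give $O(\log(1/\epsilon))$ bounds for approximate solution by level-set Newton methods. Silvestri and Reinelt [10] again observed small counts in experiments on conic problems.

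### 2.3 The Dual Path

For $t>0$, let $\pi(t)$ be the point of $D$ closest to $tb$. Equivalently, $\pi(t)$ maximizes $b^T\pi-\|\pi\|^2/(2t)$ over $D$. Put
$$s(t)=b^T\pi(t),\qquad r(t)=\|\pi(t)\|,\qquad \ell(t)=s(t)-\frac{1+r(t)^2}{t},\qquad \Delta(t)=z^*-s(t).$$
Let $B=B(t)$ index the constraints that are tight at $\pi(t)$, and let $P$ be the orthogonal projector onto the null space of $A_B^T$. The optimality conditions give an $x\in\Re^B$ with
$$A_Bx=b-\pi/t,\qquad A_B^T\pi=c_B,\qquad x\ge0. \tag{2-3}$$

**Theorem 2.1**
Suppose that (2-1) is feasible. There is a smallest $t^*$ with $s(t^*)=z^*$, and $\pi(t)$ has a constant value $\pi(\infty)$ for $t\ge t^*$. The functions $s$ and $r$ are nondecreasing, and except at finitely many points,
$$t^2s'(t)=\|P\pi(t)\|^2,\qquad 1\le t^2\ell'(t)\le1+r(\infty)^2. \tag{2-4}$$
Each $z_k<z^*$ equals $\ell(t_k)$ for a unique $t_k$, and then $z_{k+1}=s(t_k)$. Consequently,
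$$N=2+\min\{k:t_k\ge t^*\}, \tag{2-5}$$
$$1\le t_{k+1}\Delta(t_k)\le1+r(\infty)^2\quad\text{whenever } t_k<t^*. \tag{2-6}$$

**Proof:**

*Part 1: The path.* The values of $t$ with a given set $B$ form an interval. On it, $\pi(t)$ is the projection of $tb$ onto $\{\pi:A_B^T\pi=c_B\}$, so $\pi'=Pb$. By (2-3), $P\pi=tPb$. Thus
$$s'=\|P\pi\|^2/t^2,\qquad (r^2)'=2ts',\qquad \ell'=(1+r^2-\|P\pi\|^2)/t^2 .$$
Since $s\le z^*$, we have $Pb=0$ on the last interval. The constant value of $\pi$ there maximizes $b^T\pi-\|\pi\|^2/(2t)$ for all large $t$, so it is dual optimal. This proves (2-4), and shows that $\ell$ increases from $-\infty$ to $z^*$.

*Part 2: The iterates.* By (2-3), $c_B^Tx=s-r^2/t$. Hence
$$(\ell(t),b)-(c_B^Tx,A_Bx)=t^{-1}(-1,\pi).$$
This vector is orthogonal to $(c_B^Tx,A_Bx)$, and its inner product with every augmented column is nonpositive. It is therefore the residual at $z=\ell(t)$, and (2-2) gives $s(t)$.

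While $t_k<t^*$, each update raises $z_k$ by at least $1/t^*$ and leaves it below $z^*$. This gives (2-5). Finally, $\Delta(t_k)=z^*-\ell(t_{k+1})=\int_{t_{k+1}}^\infty\ell'(t)\,dt$, which gives (2-6). □

## 3 The Number of Phase I Problems

### 3.1 The Problem

Until Section 3.7 we assume the following.

- The entries of $A$ are independent standard normal variables, and $b$ is any fixed unit vector.
- The costs $c_j$ are independent of each other and of $A$. They have a fixed common distribution on a bounded interval $(0,\bar c\,]$, with $E|\ln c_1|<\infty$.
- $m\to\infty$ and $n/m\to\alpha\in(2,\infty)$.

Unit costs and costs uniform on $(0,1]$ are examples. With unit costs, the dual problem is the Gaussian case of Borgwardt's model [3].

We write *w.h.p.* for "with probability tending to 1". The letter $C$ denotes a positive constant that depends only on $\alpha$ and the cost distribution, and may change from line to line. Throughout, $m$ is sufficiently large.

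Let $G$ be a standard normal variable independent of $c_1$, and define
$$H(r)=r^2-\alpha E(rG-c_1)_+^2,\qquad \beta(r)=\alpha\Pr(rG>c_1).$$
Integration by parts gives $H'(r)=2r(1-\beta(r))$. The function $\beta$ has a positive derivative and rises from $0$ to $\alpha/2>1$. So $H$ increases up to the unique $\bar r$ with $\beta(\bar r)=1$, and then decreases to $-\infty$. Fix $R$ with $H(R)<0$. Put $w=\sqrt H$ and $\bar z=w(\bar r)$, and for $0<r<\bar r$ let
$$\tau(r)=\frac{w(r)}{1-\beta(r)},\qquad L(r)=w(r)-\frac{1+r^2}{\tau(r)} .$$
Then $\tau$ increases from $0$ to $\infty$, and $w'=r/\tau$. Let $\rho$ be the inverse of $\tau$, with $\rho(\infty)=\bar r$.

### 3.2 The First Iterations

We use Gordon's comparison inequality [5] and its convex counterpart, in the form given by Thrampoulidis, Oymak and Hassibi [13]. For compact sets $S,U$ and independent standard normal vectors $g,h$, put
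$$\Phi=\min_{\pi\in S}\max_{x\in U}\ (\pi^TAx-c^Tx),\qquad
\phi=\min_{\pi\in S}\max_{x\in U}\ (\|\pi\|g^Tx+\|x\|h^T\pi-c^Tx).$$
Then $\Pr(\Phi<a)\le2\Pr(\phi\le a)$ for all $a$. If $S$ and $U$ are convex, then also $\Pr(\Phi>a)\le2\Pr(\phi\ge a)$.

The next theorem is a standard application. Stojnic [12] found limiting optimal values over Gaussian polyhedra by this kind of comparison.

**Theorem 3.1**
W.h.p. $D$ lies in the open ball of radius $R$, so that (2-1) is feasible. In probability, and uniformly over $0<t\le\infty$,
$$r(t)\to\rho(t),\qquad s(t)\to w(\rho(t)).$$

**Proof:** Take $U=\{x\ge0:\|x\|\le1\}$. Then $\Phi\ge0$, with equality exactly when $S$ meets $D$. Take $S=\{\pi:(b^T\pi,\|\pi\|)\in\Omega\}$, where $\Omega$ is a compact set of pairs $(s,r)$ with $|s|\le r$.

The inner maximum in $\phi$ is $(q+h^T\pi)_+$, where $q$ is the maximum of $(rg-c)^Tx$ over unit vectors $x\ge0$. Provided $g$ has a positive entry, $q$ is within $\bar c$ of $\|(rg-c)_+\|$. Minimize $q+h^T\pi$ over the $\pi$ with given $(s,r)$ and divide by $\sqrt m$. By the law of large numbers, the result converges in probability, uniformly on $\Omega$, to
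$$\sqrt{r^2-H(r)}-\sqrt{r^2-s^2}. \tag{3-1}$$

Let $\Gamma=\{(s,r):r\ge0,\ s^2\le H(r)\}$. For small $\epsilon>0$, first let $\Omega$ consist of the pairs with $r\le R$ whose distance from $\Gamma$ is at least $\epsilon$. Then (3-1) is positive on $\Omega$, so w.h.p. $S$ misses $D$. Now $S$ contains the sphere of radius $R$, while $D$ is convex and contains $0$. Hence $D$ lies inside that sphere, and all its pairs $(s,r)$ are within $\epsilon$ of $\Gamma$.

Next let $S=\{\pi:b^T\pi\ge s,\ \|\pi\|\le r\}$, where $0\le s<w(r)$. This set is convex, and (3-1) is negative at $(s,r)$, so $\phi=0$ w.h.p. Letting $a\downarrow0$ in the second comparison shows that w.h.p. $S$ meets $D$.

Since $w'=r/\tau$, the function $s-r^2/(2t)$ has the unique maximizer $(w(\rho(t)),\rho(t))$ on the compact set $\Gamma$. The last two paragraphs therefore give convergence for each $t\le\infty$. It is uniform because $r$ and $s$ are monotone and their limits are continuous on $[0,\infty]$. □

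Passing to the limit in the inequality $\ell(t_2)-\ell(t_1)\ge1/t_1-1/t_2$ for $t_1<t_2$ shows that $L$ is strictly increasing. Its range is $(-\infty,\bar z)$. Fix $z_0<\bar z$; any $z_0\le0$ will do. Define the limiting iteration by
$$\bar z_0=z_0,\qquad \bar z_{k+1}=w(L^{-1}(\bar z_k)),\qquad \bar t_k=\tau(L^{-1}(\bar z_k)). \tag{3-2}$$

**Lemma 3.2**
For each fixed $k$, $t_k\to\bar t_k$ in probability. The limit
$$\gamma=\lim_{k\to\infty}2^{-k}\ln\frac1{\bar z-\bar z_k}=\lim_{k\to\infty}2^{-k}\ln\bar t_k \tag{3-3}$$
exists and is positive and finite.

**Proof:** The first statement follows by induction from Theorems 2.1 and 3.1. Since $\bar z_{k+1}-\bar z_k\ge1/\bar t_k$, we have $\bar t_k\to\infty$.

Because $\beta'(\bar r)>0$, both $1/\tau(r)$ and $\bar z-L(r)$ are of exact order $\bar r-r$ as $r\uparrow\bar r$, while $\bar z-w(r)$ is of exact order $(\bar r-r)^2$. Thus $\ln(\bar z-\bar z_k)+\ln\bar t_k$ is bounded, and $|\ln\bar t_{k+1}-2\ln\bar t_k|\le C$ for large $k$. So the two limits exist and agree. They are positive because $2^{-k}(\ln\bar t_k-C)$ is eventually positive and nondecreasing. □

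### 3.3 The Distribution of a Basis

Let $v=b-\pi(t)/t$, with $v=b$ when $t=\infty$, and let $\theta$ be the angle between $\pi(t)$ and $v$. Since $0<\bar z<\bar r$, there is an acute angle $\bar\theta$ with $\cos\bar\theta=\bar z/\bar r$. Call $\pi(t)$ *regular* if
$$r(t)<R,\quad s(t)\ge\bar z/2,\quad v\ne0,\quad \sin\theta\ge\tfrac12\sin\bar\theta,\quad \cos\theta\ge\tfrac12\cos\bar\theta .$$
Denote this event by $\mathcal R_t$. By Theorem 3.1 there is a constant $T_0\ge1$ such that w.h.p. (2-1) is feasible and $\mathcal R_t$ holds for all $T_0\le t\le\infty$. Denote this event by $\mathcal G$.

Fix $t$. Almost surely, any $m$ columns of $A$ are independent and no point of $D$ has more than $m$ tight constraints. Also $x>0$ in (2-3) almost surely. For finite $t$, this holds because for each $B$ the entries of
$$x=(A_B^TA_B)^{-1}(A_B^Tb-c_B/t)$$
are nonzero rational functions of $A_B$. For $t=\infty$, it holds because $b$ is not in the span of fewer than $m$ columns, which also gives $|B|=m$.

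Write $M=A_B$, $p=|B|$ and $d(t)=m-p$. We first estimate $d(t)$, using Stein's identity [11]. Its application to the dimension of a face is due to Meyer and Woodroofe [9], and we use the second-order form of Bellec and Zhang [2]. For a bounded Lipschitz map $F:\Re^m\to\Re^m$ and a standard normal vector $h$,
$$E\,h^TF=E\operatorname{div}F,\qquad E(h^TF-\operatorname{div}F)^2=E\|F\|^2+E\operatorname{tr}\big((\nabla F)^2\big). \tag{3-4}$$

**Lemma 3.3**
For $T\ge1$,
$$\frac1T\int_T^{2T}E[d(t);\mathcal R_t]\,dt\le\frac{Cm}T,\qquad
\frac1T\int_T^{2T}\Pr\Big(\mathcal R_t,\ d(t)<\frac{\bar zm}{32T}\Big)dt\le\frac{CT}m .$$

**Proof:** By rotational invariance we may take $b=h/\|h\|$, with $h$ independent of $A$ and $c$. Then $\chi=\|h\|/\sqrt m$ is independent of the linear program.

Fix $t\in[T/2,4T]$. Let $F(h)$ be $\sqrt m/t$ times the projection of $th/\sqrt m$ onto $D\cap\{\|\pi\|\le R\}$. Then $\|F\|\le R\sqrt m/t$. Almost everywhere, $\nabla F$ is symmetric with eigenvalues in $[0,1]$. So (3-4) gives
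$$E\operatorname{div}F\le Cm/T,\qquad E(h^TF-\operatorname{div}F)^2\le Cm/T .$$

On $\mathcal R_{t\chi}$ the ball constraint is inactive. Almost surely on this event, $\nabla F$ is the projector $P$ belonging to $\pi(t\chi)$, and therefore
$$\operatorname{div}F=d(t\chi),\qquad h^TF=m\chi\,s(t\chi)/t .$$
If also $\chi\ge1/2$, then $h^TF\ge\bar zm/(16T)$.

Let $\psi$ be either integrand in the lemma. The estimates above, with Chebyshev's inequality in the second case, bound $E[\psi(t\chi);\,1/2\le\chi\le2]$ by $Cm/T$ and $CT/m$ respectively. For every $\chi\in[1/2,2]$,
$$\int_T^{2T}\psi(t)\frac{dt}t\le\int_{T/2}^{4T}\psi(t\chi)\frac{dt}t .$$
Since $\chi\in[1/2,2]$ w.h.p., taking expectations completes the proof. □

We next find the exact distribution of $M$ given the primal and dual solutions. Suppose that $\pi=\pi(t)$ is regular. In the plane spanned by $\pi$ and $v$, choose unit vectors $e\perp v$ and $f\perp\pi$ with $e^T\pi=r\sin\theta$ and $e^Tf=\cos\theta$. Let $c'$ be the projection of $c_B$ onto $x^\perp$.

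For given $\pi$ and $x$, the matrices satisfying the equations in (2-3) are exactly those with $Mx=v$ and
$$M\omega=\frac{c'^T\omega}{r^2}\,\pi+(\xi^T\omega)f+Z\omega\qquad(\omega\in x^\perp). \tag{3-5}$$
Here $\xi\in x^\perp$ is arbitrary, and $Z$ is an arbitrary linear map from $x^\perp$ to the orthogonal complement of the plane. In orthonormal bases, $Z$ is an $(m-2)\times(p-1)$ matrix. Put
$$y=\frac{\sin\theta}{r}\,c'+(\cos\theta)\,\xi ,$$
so that $e^TM\omega=y^T\omega$ on $x^\perp$.

Let $\Pr_0$ and $E_0$ refer to independent standard normal $\xi$ and $Z$. To *weight* $\Pr_0$ by $W\ge0$ is to multiply its density by $W/E_0W$. If $E_0W^2\le C(E_0W)^2$, then by the Cauchy–Schwarz inequality the weighted probability of any event $\mathcal E$ satisfies
$$\Pr(\mathcal E)\le C\,{\Pr}_0(\mathcal E)^{1/2}. \tag{3-6}$$

**Lemma 3.4**
On $\mathcal R_t$ the following hold.

(a) Given $c,B,\pi,x$, the law of $(\xi,Z)$ is $\Pr_0$ weighted by $\det(yy^T+Z^TZ)$.

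(b) For finite $t$,
$$t^2s'(t)=r^2\sin^2\theta\,\frac{X}{X+\|y\|^2}.$$
Under $\Pr_0$, the variable $X$ is chi-square with $d(t)$ degrees of freedom and is independent of $y$. Given $c,B,\pi,x$, the law of $(X,y)$ is weighted by $X+\|y\|^2$.

(c) For $t=\infty$, put $\hat x=x/\|x\|$ and $\kappa=c_B^T\hat x$. Given $c,B,\pi$, the density of $\hat x$ on the positive part of the unit sphere is proportional to
$$\kappa\,\exp\Big(-\frac{\kappa^2\sin^2\theta}{2(z^*)^2}\Big)\,E_0\|y\|^2 . \tag{3-7}$$

**Proof:**

*Part 1.* Fix $c$ and a nonempty $B$, with $p\le m$, and with $p=m$ if $t=\infty$. Let $M$ be standard normal, and let $(\pi,x)$ solve the equations in (2-3). The coefficient matrix of that system is
$$J=\begin{pmatrix}I/t&M\\M^T&0\end{pmatrix},$$
and $|\det J|$ is a constant multiple of $\det(M^TM)$. The solution lies on the smooth hypersurface
$$\Sigma=\{(\pi,x):c_B^Tx=b^T\pi-\|\pi\|^2/t\},$$
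and its differential is $d(\pi,x)=-J^{-1}(dM\,x,\ dM^T\pi)$.

Let $\nu=(\pi,-x)$. The map $dM\mapsto(dM\,x,dM^T\pi)$ has range $\nu^\perp$. Its nonzero singular values are $\|x\|$ ($m-1$ times), $\|\pi\|$ ($p-1$ times) and $\|\nu\|$ (once), as one sees in orthonormal bases whose first vectors point along $\pi$ and $x$. The map $J^{-1}$ multiplies volumes in $\nu^\perp$ by $\|J\nu\|/(\|\nu\|\,|\det J|)$. Moreover, $J\nu=(2\pi/t-b,\ c_B)$ depends on $M$ only through $\pi$.

By the coarea formula, the joint density of $(\pi,x)\in\Sigma$ and $(\xi,Z)$ is therefore proportional to
$$\frac{\det(M^TM)\,\exp(-\|M\|_F^2/2)}{\|x\|^{m-1}\,\|\pi\|^{p-1}\,\|J\nu\|}. \tag{3-8}$$
From (3-5),
$$\|M\|_F^2=\frac{\|v\|^2}{\|x\|^2}+\frac{\|c'\|^2}{r^2}+\|\xi\|^2+\|Z\|_F^2,\qquad
\det(M^TM)=\frac{\|v\|^2}{\|x\|^2}\det(yy^T+Z^TZ).$$

The set $B$ equals $B(t)$ exactly when $x>0$ and $A_j^T\pi<c_j$ for all $j\notin B$, up to a null event. Imposing this restricts (3-8) to $x>0$ and multiplies it by a function of $\pi$ alone. This proves (a).

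*Part 2.* If $p=1$, then $y=0$ and $P$ projects onto $v^\perp$, so (b) is immediate. Otherwise choose an orthonormal basis of $x^\perp$ whose last vector points along $y$. Let $X$ be the squared distance from the last column of $Z$ to the span of the other $p-2$ columns. Under $\Pr_0$ it is chi-square with $m-p$ degrees of freedom, and independent of $y$.

The weight in (a) is $X+\|y\|^2$ times the Gram determinant of those other columns. That determinant is independent of $(X,y)$, which gives the stated law. Since $v$ is in the range of $M$, we have $P\pi=r\sin\theta\,Pe$, and
$$\|Pe\|^2=\min_{\omega\in x^\perp}\big((1-y^T\omega)^2+\|Z\omega\|^2\big)=\frac X{X+\|y\|^2}.$$
With (2-4), this proves (b).

*Part 3.* Let $t=\infty$. The factorization in Part 2 holds with $X=0$, so the weight in (a) has mean proportional to $E_0\|y\|^2$. Also $\|v\|=1$, $\|x\|=z^*/\kappa$, $\|c'\|^2=\|c_B\|^2-\kappa^2$ and $\cos\theta=z^*/r$.

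Integrate (3-8) over $\xi$ and $Z$. Given $\pi$, the density of $x$ on the hyperplane $c_B^Tx=z^*$ is proportional to
$$\|x\|^{-m-1}\exp\Big(-\frac{\kappa^2\sin^2\theta}{2(z^*)^2}\Big)E_0\|y\|^2\qquad(x>0).$$
Radial projection onto the sphere contributes a factor proportional to $\|x\|^m$. This proves (c). □

### 3.4 The Middle Iterations

The two lemmas show that $d(t)$ is of order $m/t$ and that $t^2s'(t)$ is of order $d(t)/m$. Integrating $s'$ gives the following estimate.

**Theorem 3.5**
For every $\eta>0$ there is a $T_1$ such that, with probability at least $1-\eta-o(1)$,
$$\frac1{Ct^2}\le\Delta(t)\le\frac{(\ln t)^2}{t^2}\qquad\text{for all } T_1\le t\le m^{0.9}.$$

**Proof:**

*Part 1: The upper bound.* We have $E_0\|y\|^2\ge(p-1)\cos^2\theta$. So on $\mathcal R_t$, Lemma 3.4(b) gives
$$E[\,t^2s'(t)\mid c,B,\pi,x\,]=r^2\sin^2\theta\,\frac{d(t)}{d(t)+E_0\|y\|^2}\le\frac{C\,d(t)}m .$$
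By Lemma 3.3, $E[s(2T)-s(T);\mathcal G]\le C/T^2$ for $T\ge T_0$. Summing over $T,2T,4T,\dots$ gives
$$E[\Delta(T);\mathcal G]\le C/T^2 .$$
By Markov's inequality, $\Pr(\mathcal G,\ \Delta(2^i)>i^24^{-i}/10)\le C/i^2$. These bounds are summable in $i$. Since $\Delta$ is nonincreasing, the upper bound follows when $T_1$ is large enough.

*Part 2: The lower bound.* Let $T_0\le T\le2m^{0.9}$ and $t\in[T,2T]$. Condition on $c,B,\pi,x$, and suppose that $\mathcal R_t$ holds and $d(t)\ge\bar zm/(32T)$.

We have $\|y\|^2\le Cm+2\|\xi\|^2$. By the usual chi-square tail bounds, the inequalities
$$X\ge d(t)/2,\qquad \|y\|^2\le Cm$$
hold except with $\Pr_0$-probability at most $2e^{-m/(CT)}$. The weight $W=X+\|y\|^2$ is a sum of squares of normal variables, so $E_0W^2\le3(E_0W)^2$. By (3-6) and Lemma 3.4(b), $s'(t)\ge1/(CT^3)$ except with conditional probability at most $CT/m$.

Together with Lemma 3.3, this gives
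$$\frac1T\int_T^{2T}\Pr\Big(\mathcal G,\ s'(t)<\frac1{CT^3}\Big)dt\le\frac{CT}m .$$
So on $\mathcal G$, apart from an event of probability at most $CT/m$, the lower bound on $s'$ holds on at least half of $[T,2T]$. In that case $\Delta(T)\ge1/(CT^2)$. Over the powers of two in $[T_0,2m^{0.9}]$, the exceptional probabilities sum to $O(m^{-0.1})$. Monotonicity of $\Delta$ completes the proof. □

### 3.5 The Last Iteration

**Theorem 3.6**
W.h.p.,
$$\frac{m^{3/2}}{C(\ln m)^3}\le t^*\le Cm^{3/2}(\ln m)^3 .$$

**Proof:** Let $B,M,\pi,x$ belong to $t=\infty$. The optimal vertex $\pi$ is the projection of $tb$ exactly when $x-M^{-1}\pi/t\ge0$. Hence
$$t^*=\max_j\ (M^{-1}\pi)_j/x_j . \tag{3-9}$$
W.h.p. $\pi$ is regular and $\sum_j|\ln c_j|\le Cm$. We condition on any such $c,B,\pi$. All the estimates below are uniform in this choice.

*Part 1: The scale of $x$.* The cone over $\{\hat x>0:\kappa\le\delta\sqrt m\}$, cut off at radius 1, lies in the simplex $\{x\ge0:c_B^Tx\le\delta\sqrt m\}$. The positive part of the unit ball contains a cube of volume $m^{-m/2}$. So the fraction of the positive part of the sphere on which $\kappa\le\delta\sqrt m$ is at most
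$$\frac{(\delta\sqrt m)^m\,m^{m/2}}{m!\,\prod_{j\in B}c_j}\le(C\delta)^m .$$
We always have $\kappa\le\bar c\sqrt m$ and $m/C\le E_0\|y\|^2\le Cm$. Hence the values of (3-7) on this set exceed its values off the set by a factor of at most $e^{Cm}$. For a sufficiently small constant $\delta$, it follows that $\kappa\ge\delta\sqrt m$ w.h.p.

Let $Y$ be $\hat x$ times the length of an independent standard normal $m$-vector. Its density on the positive orthant is proportional to $e^{-\|Y\|^2/2}$ times (3-7). The event
$$\mathcal T=\{m/2\le\|Y\|^2\le2m,\ \ \kappa\ge\delta\sqrt m\}$$
holds w.h.p. Since $x=z^*Y/c_B^TY$, on $\mathcal T$ we have
$$Y_j/(Cm)\le x_j\le CY_j/m .$$

*Part 2: The smallest entries of $x$.* Suppose that $Y\in\mathcal T$ and $Y_j\le2$. Moving $Y_j$ within $(0,2]$ changes both $\|Y\|^2$ and $\kappa^2=(c_B^TY)^2/\|Y\|^2$ by at most $C$. It therefore changes the density by a bounded factor.

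Let $0<\epsilon\le1$, let $n_\epsilon$ count the entries of $Y$ that are at most $\epsilon$, and let $q$ be a positive integer. Integrating along the $j$th coordinate gives
$$\Pr(\mathcal T,\ Y_j\le\epsilon)\le C\epsilon,$$
$$\Pr(\mathcal T,\ n_\epsilon<q,\ Y_j\le2)\le(C/\epsilon)\Pr(Y_j\le\epsilon,\ n_\epsilon\le q).$$
On $\mathcal T$, at least $m/2$ entries are at most 2. Summing the second inequality over $j$ thus gives
$$\Pr(\mathcal T,\ n_\epsilon<q)\le Cq/(m\epsilon).$$

Use the first inequality with $\epsilon=1/(m\ln m)$, and the last with $\epsilon=(\ln m)^2/m$ and $q=\lceil\ln m\rceil$. We conclude that w.h.p.
$$\min_jx_j\ge\frac1{Cm^2\ln m},\qquad x_j\le\frac{C(\ln m)^2}{m^2}\ \text{ for at least }\ln m\text{ indices }j. \tag{3-10}$$
Call the latter indices *small*. They satisfy $\hat x_j\le1/m$.

*Part 3: The numerators in (3-9).* Condition also on an $x$ satisfying (3-10). Now $Z$ is $(m-2)\times(m-1)$. Let $\omega$ be its unit null vector, with a random sign, and put $\zeta=y^T\omega$.

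The weight in Lemma 3.4(a) is $\zeta^2\det(ZZ^T)$. Under $\Pr_0$, the variables $\xi$, $\omega$ and $\det(ZZ^T)$ are independent, and $\omega$ is uniform on the unit sphere of $x^\perp$. So the law of $(\xi,\omega)$ is weighted by $\zeta^2$.

Under $\Pr_0$ and given $\omega$, the variable $\zeta$ is normal with variance $\cos^2\theta$. By (3-5), $M\omega$ is a function of $(\xi,\omega)$, with $E_0\|M\omega\|^4\le C$ and $|\zeta|\le\|M\omega\|$. Thus (3-6) applies, and it suffices to prove high-probability statements about $(\xi,\omega)$ under $\Pr_0$. In particular, w.h.p.
$$1/\ln m\le|\zeta|\le\|M\omega\|\le\ln m .$$

We have $Mx=b$, $M\omega=\zeta e+(b^TM\omega)b$ and $\pi=z^*b+(r\sin\theta)e$. With $\lambda=r\sin\theta/\zeta$, these give
$$M^{-1}\pi=\lambda\omega+(z^*-\lambda b^TM\omega)\,x .$$
Consequently, w.h.p.
$$t^*=\max_j\frac{\lambda\omega_j}{x_j}+O\big((\ln m)^2\big),\qquad \frac1{C\ln m}\le|\lambda|\le C\ln m . \tag{3-11}$$

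Under $\Pr_0$ we may generate $\omega$ by normalizing $h-(h^T\hat x)\hat x$, where $h$ is standard normal. W.h.p. all $|\omega_j|\le(\ln m)/\sqrt m$. Also, w.h.p. one small index has $h_j\ge1$ and another has $h_j\le-1$. The corresponding entries of $\omega$ then have opposite signs and absolute values at least $1/(2\sqrt m)$, again w.h.p. One of them has the sign of $\lambda$. Both bounds now follow from (3-10) and (3-11). □

By (2-4), the values of $z_k$ from which a single update gives $z^*$ form an interval of length $m^{-3/2+o(1)}$.

### 3.6 The Count

**Theorem 3.7**
Under the assumptions of Section 3.1, fix $z_0<\bar z$, let $\gamma$ be given by (3-2) and (3-3), and put
$$\Lambda_m=\log_2\frac{3\ln m}{2\gamma}.$$
For every $\epsilon>0$, w.h.p. the algorithm of Section 2.2 finds an optimal solution, and
$$2+\lceil\Lambda_m-\epsilon\rceil\ \le\ N\ \le\ 2+\lceil\Lambda_m+\epsilon\rceil .$$
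In particular, $N=2+\lceil\Lambda_m\rceil$ w.h.p. along any sequence of $m$ for which $\Lambda_m$ stays bounded away from the integers.

**Proof:** Fix a small $\eta\in(0,\gamma)$. We work on the event on which the conclusions of Theorems 3.1, 3.5 and 3.6 hold, which has probability at least $1-\eta-o(1)$. There $\ln t^*=(3/2+o(1))\ln m$.

Put $a_k=\ln t_k$, and let $k_1$ be the first index with $t_{k_1}>m^{0.9}$. By (2-6) and Theorem 3.5,
$$|a_{k+1}-2a_k|\le2\ln a_k+C\qquad\text{when } T_1\le t_k\le m^{0.9}.$$

Take a large fixed $k_0$. By Lemma 3.2, w.h.p. $t_{k_0}>T_1$, $k_1>k_0$ and $|2^{-k_0}a_{k_0}-\gamma|\le\eta/2$. For $k_0\le k<k_1$, the displayed inequality gives first $a_{k+1}\le3a_k$, so that $a_k\le2\gamma\,3^k$. It then gives
$$|2^{-k-1}a_{k+1}-2^{-k}a_k|=O(k2^{-k}),$$
with a constant independent of $k_0$. If $k_0$ was chosen large enough, we obtain
$$(\gamma-\eta)2^k\le a_k\le(\gamma+\eta)2^k\qquad(k_0\le k\le k_1). \tag{3-12}$$

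Let $K=N-2$. By (2-5), this is the first index with $t_K\ge t^*$.

*Case 1: $t_{k_1}\ge t^*$.* Then $K=k_1$, and $(\gamma+\eta)2^K\ge a_K\ge\ln t^*$.

*Case 2: $t_{k_1}<t^*$.* Then $t_{k_1+1}\ge1/\Delta(m^{0.9})\ge m^{1.8}/(\ln m)^2>t^*$. So $K=k_1+1$, and $(\gamma+\eta)2^K\ge2a_{k_1}>1.8\ln m>\ln t^*$.

In both cases (3-12) applies at $K-1$. Hence
$$(\gamma-\eta)2^{K-1}<\ln t^*\le(\gamma+\eta)2^K .$$
For all sufficiently small $\eta$ and large $m$, this gives $\Lambda_m-\epsilon\le K<\Lambda_m+\epsilon+1$. Since $K$ is an integer and $\eta$ is arbitrarily small, the theorem follows. □

### 3.7 Discussion

**The starting value**

The insensitivity to $z_0$ reported in [7] has an exact form on every feasible problem with $c>0$. By Theorem 2.1, the update $s\circ\ell^{-1}$ is nondecreasing and takes positive values. Writing $N(z_0)$ for the count, we therefore have
$$N(0)\le N(z_0)\le N(0)+1\qquad\text{for all } z_0\le0 .$$
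The choice $z_0=-10^{10}$ made in [7] costs at most one more Phase I problem than $z_0=0$.

**Infeasible problems**

The condition $\alpha>2$ marks a real change in behavior.

**Theorem 3.8**
Suppose that the assumptions of Section 3.1 hold with $0<\alpha<2$ instead, and fix $z_0$. Then w.h.p. (2-1) is infeasible, and the algorithm detects this within a number of Phase I problems that is bounded independently of $m$.

**Proof:** Let $A'$ consist of the projections of the columns of $A$ onto $b^\perp$. Apply Gordon's inequality to $A'$, minimizing over nonnegative unit vectors. It shows that w.h.p.
$$\|A'x\|\ge\big(1-\sqrt{\alpha/2}-o(1)\big)\sqrt m\,\|x\|\qquad\text{for all }x\ge0 .$$
Also $\|A^Tb\|\le C\sqrt m$ w.h.p. So if $x\ge0$ and $b^TAx\ge1/2$, then $\|A'x\|\ge1/C$. It follows that $\|Ax-b\|\ge1/C$ for all $x\ge0$.

Since $\|u\|^2=u_0z_k+\tilde u^Tb$ and $u_0\le0$, each update satisfies
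$$z_{k+1}-z_k=\|u\|^2/|u_0|\ge\|u\|\ge1/C .$$
Let $x^\circ\ge0$ minimize $\|Ax-b\|$. Then $\|Ax^\circ\|\le1$, so $\|x^\circ\|\le C/\sqrt m$ and $c^Tx^\circ\le C$. As soon as $z_k\ge c^Tx^\circ$, the residual has $u_0=0$ and the algorithm stops. □

## 4 A Numerical Example

Take unit costs, $n=4m$ and $z_0=0$. Then $\bar r\approx1.483$ and $\bar z\approx0.9405$. Table 4-1 shows the recursion (3-2), from which $\gamma\approx2.23$.

| $k$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\bar z-\bar z_k$ | $0.94$ | $0.098$ | $1.1\times10^{-3}$ | $1.5\times10^{-7}$ |

Table 4-1: Gaps in the Limiting Iteration

The expression $2+\lceil\Lambda_m\rceil$ equals 4 at $m=10^2$, 5 at $m=10^4$, and 6 at $m=10^8$. These are values of the asymptotic formula, not results of simulations, and Theorem 3.7 gives no error bound for a particular $m$. They illustrate why the count could look constant in any feasible experiment.

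## 5 Summary and Conclusions

Section 2 expressed the algorithm of [7] as a sequence of jumps along a path of dual projections. Section 3 analyzed this path for Gaussian problems with bounded positive costs of integrable logarithm. For $n/m\to\alpha>2$, the objective gap is roughly squared at each jump until it falls below about $m^{-3/2}$, and the next update is then exact. Squaring the number of equations therefore adds about one Phase I problem. For $\alpha<2$, infeasibility is detected after a bounded number of Phase I problems.

**Future Work**

We have counted Phase I problems and have not estimated the work inside them. Lemmas 3.3 and 3.4 rely on the Gaussian distribution, and we do not know whether Theorem 3.7 extends to other independent entries or to sparse matrices. The boundary case $\alpha=2$ is also open. Finally, the problems studied here are almost surely nondegenerate. Since the algorithm was designed with degeneracy in mind, a natural next case is a right-hand side generated by a sparse nonnegative solution.
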